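# The Largest Coding Gain of Smart Repeaters with Broadcast Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends independent packet streams to $K$ destinations with the help of repeaters, over memoryless broadcast packet erasure channels. One node transmits in each slot, all reception events are fed back causally, and the schedule depends only on this feedback. The case of two destinations and one repeater is the smart repeater of Han and Wang. We ask by what factor an arbitrary code, linear or not, can outperform optimal opportunistic routing.

For the smart repeater we determine the largest factor over all channel distributions. It is $1+1/(1+\kappa)=1.3823\ldots$, where $\kappa=\min_{y>0}\{y+1/\sqrt{y(1+y)}\}$, and a five-phase linear code attains it over every finite field. Without a repeater the largest factor is $4/3$. For two destinations and arbitrarily many repeaters, the supremum lies between $3/2$ and $1+1/\sqrt3$. For $K$ destinations and unrestricted packet size it is $(1+o(1))K/\ln K$ as $K\to\infty$, however many repeaters are allowed.

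## I. Introduction

A repeater can extend wireless coverage simply by forwarding packets. With acknowledgment feedback, the source and the repeater can also mix packets of different flows, so that one transmission serves several users. Such mixing complicates a system considerably, and it is useful to know how much throughput it can ever provide.

Han and Wang [1] studied a source $s$, a repeater $r$ and two destinations connected by broadcast packet erasure channels (PECs). They gave inner and outer bounds on the linear network coding (LNC) capacity, and found them numerically close for most sampled channels. They also showed by example that their scheme outperforms intra-flow coding. This leaves open how large that advantage can become on other channels, with better codes, or with more repeaters.

Without a repeater the answer follows from known capacity regions. The two-receiver region of Georgiadis and Tassiulas [2] gives a largest gain of $4/3$. The $K$-receiver results of [3], [4] give a gain of $K/H_K$ on a suitable channel, where $H_K=\sum_{k\le K}1/k$. Wang and Han [5] solved the two-receiver channel with several inputs, and Geng et al. [6] bounded erasure relay networks by combining cuts with degraded channels. A separate literature [7]–[9] studies coding gain in geometric networks with many sources. To our knowledge, none of these works determines the largest gain once a repeater is present.

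**Contributions:** Let $G(K,M)$ be the supremum of the gain over routing in the time-shared feedback model of [1], with $K$ destinations, at most $M$ repeaters and arbitrary codes. We prove

$$G(2,1)=1+\frac1{1+\kappa}=1.3823\ldots,\qquad \kappa\triangleq\min_{y>0}\Big\{y+\frac1{\sqrt{y(1+y)}}\Big\},$$

$$\frac32\le G(2,\infty)\le1+\frac1{\sqrt3},\qquad G(K,\infty)=(1+o(1))\frac K{\ln K}.$$

Thus no refinement of the scheme in [1] can gain more than $38.24\%$ over routing, and the exact limit is attained. For two users, one repeater raises the largest gain and many repeaters raise it further. For many users, repeaters do not change its leading term. The exact value of $G(2,\infty)$ remains open.

## II. Problem Definition and Useful Notations

### A. Problem Formulation

A network has a source $s$, destinations $d_1,\dots,d_K$ and finitely many repeaters. Only the source and the repeaters transmit. A packet is a symbol of a finite field $\mathbb F$, and entropies are in base $|\mathbb F|$. A packet sent by node $v$ is received by a random set $Z_v$ of other nodes, whose distribution is arbitrary. The reception status $\mathbf Z(t)=(Z_v(t))_v$ is i.i.d. over time and independent of the messages. Every node learns it after slot $t$.

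The source holds independent uniform messages $W_k$ of $nR_k$ packets. In each of $n$ slots one transmitter is scheduled, as a function of the past reception status. The source may send any function of the messages and the past status. A repeater may send any function of its own past receptions and the past status. A rate vector is *achievable* if it lies in the closure of the rates at which every $d_k$ decodes $W_k$ with vanishing error probability. Shared randomness may be used, since a good realization can be fixed.

Let $D_k(v)$ be the least expected number of slots needed to deliver to $d_k$ one uncoded packet initially held by $v$, when any transmitter holding the packet may send it. This is the usual opportunistic routing distance; see [10]. We assume that $D_k\triangleq D_k(s)$ is finite. Routing the packets one at a time achieves the region $\sum_kR_kD_k\le1$.

*Definition 1:* The *coding gain* of a network is the maximum of $\sum_kR_kD_k$ over achievable rates. Its supremum over all fields and all networks with $K$ destinations and at most $M$ repeaters is $G(K,M)$. We put $G(K,\infty)=\sup_MG(K,M)$.

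### B. Coding Types and Cuts

A *cut* is a set $A$ of nodes with $s\notin A$. Let $p_v(A)=\mathsf{Prob}(Z_v\cap A\ne\emptyset)$ if $v\notin A$, and $p_v(A)=0$ if $v\in A$. Then $p_v(A\cup B)\le p_v(A)+p_v(B)$.

A *coding type* is a function $h(A,I)\in[0,1]$ of a cut $A$ and a set $I\subseteq\{1,\dots,K\}$ that is non-increasing in both arguments. The next lemma is an entropy version of the rank-conversion argument of [1], in the spirit of the degraded-channel bounds of [2]–[6].

*Lemma 1:* For every achievable rate vector there is a random pair $(v,h)$, consisting of a transmitter and a coding type, such that
$$R_k\le\mathbb E\big[p_v(A)\big(h(A,I)-h(A,I\cup\{k\})\big)\big]\tag{1}$$
whenever $d_k\in A$ and $k\notin I$.

*Proof:* Let $Y_A^t$ denote the receptions of the nodes in $A$ up to time $t$. Choose $t$ uniformly from $\{1,\dots,n\}$ and draw a realization $\mathbf z$ of $\mathbf Z^{t-1}$. Let $v$ be the scheduled node, let $X_t$ be its packet, and put
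$$h(A,I)=H(X_t\mid Y_A^{t-1},W_I,\mathbf Z^{t-1}=\mathbf z).$$
This is a coding type, and it vanishes when $v\in A$. The status from time $t$ onward is independent of the messages and $\mathbf Z^{t-1}$. Hence the chain rule gives
$$H(Y_A^n\mid W_I,\mathbf Z^n)=n\,\mathbb E[p_v(A)h(A,I)].$$
Fano's inequality, applied to $I(W_k;Y_A^n\mid W_I,\mathbf Z^n)$, now gives (1) up to $o(1)$. The pairs $(v,h)$ range over a compact set, so a weak limit removes the error term. ∎

The routing distances determine which cuts we use. For $z\ge0$ define
$$A_k(z)=\{u:D_k(u)<D_k-z\},\qquad\lambda_k(z)=p_v(A_k(z)).$$
The cut $A_k(z)$ shrinks as $z$ grows, and it contains $d_k$ for $z<D_k$.

*Lemma 2:* For every transmitter $v$, we have $\int_0^\infty\lambda_k(z)\,dz\le1$.

*Proof:* If $D_k(v)=\infty$, every node that can hear $v$ is also at infinite distance, so $\lambda_k=0$. Otherwise, sending once and continuing from the best holder shows that
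$$D_k(v)\le1+\mathbb E\min_{u\in Z_v\cup\{v\}}D_k(u).$$
The levels $z$ at which the packet enters $A_k(z)$ from outside form an interval of length at most $D_k(v)-\min_{u\in Z_v\cup\{v\}}D_k(u)$. Take expectations. ∎

Suppose every slot is assigned to one flow and carries a function of that flow's message only. Apply (1) with $A=A_k(z)$ and $I=\{j:j\neq k\}$, and integrate over $z$. This shows that flow $k$ needs a fraction $R_kD_k$ of the slots. Definition 1 therefore also measures the gain over the best intra-flow code.

## III. Coding Gain Outer Bounds

### A. The Smart Repeater

*Proposition 1:* With two destinations and one repeater, every achievable rate vector satisfies
$$R_1D_1+R_2D_2\le1+\frac1{1+\kappa}.$$

We first extract linear conditions from Lemma 1. Write
$$p_i=p_s(\{d_i\}),\quad p_{ir}=p_s(\{d_i,r\}),\quad P=p_s(\{d_1,d_2,r\}),\quad q_i=\max\{p_i,p_r(\{d_i\})\}.$$
Let $t_s$ and $t_r$ be the probabilities that $v=s$ and $v=r$. For $\{i,j\}=\{1,2\}$ put
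$$f_i=\mathbb E[1_{\{v=s\}}h(\{d_1,d_2,r\},\{j\})],$$
$$a_i=\mathbb E[1_{\{v=s\}}h(\{d_1,d_2\},\{j\})],\qquad b_i=\mathbb E[1_{\{v=r\}}h(\{d_1,d_2\},\{j\})].$$
Then $0\le f_i\le a_i\le t_s$ and $0\le b_i\le t_r$. Inequality (1) and the monotonicity of $h$ give two groups of conditions.

- Group 1 uses the cuts containing both destinations, with $I=\{j\}$:
$$R_i\le Pf_i,\qquad R_i\le(p_1+p_2)a_i+(q_1+q_2)b_i.\tag{2}$$
- Group 2 uses the cuts $\{d_i,r\}$ and $\{d_i\}$, with $I=\emptyset$:
$$R_i\le p_{ir}(t_s-f_j),\qquad R_i\le p_i(t_s-a_j)+q_i(t_r-b_j).\tag{3}$$

Group 1 says that each flow must spend time sending new information. Group 2 says that this time is lost to the other destination. For a fixed channel these conditions form a linear program. Maximizing over the channel as well is a nonlinear problem, which Appendix A solves.

### B. Many Repeaters and Two Destinations

*Proposition 2:* $G(2,\infty)\le1+1/\sqrt3$.

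A slot can advance both flows only if its flow-1 content has already traveled some way toward $d_2$. The proof shows that the cost of this travel grows quadratically with the gain.

*Proof:* Put $S_k=R_kD_k$ and $\omega=S_1+S_2-1$, and assume $\omega>0$. Let $h_z=h(A_2(z),\{2\})$, which is non-decreasing in $z$, and let $J(z)=\mathbb E[\lambda_2(z)h_z]$. For $z<D_2$, (1) gives
$$R_2\le\mathbb E[\lambda_2(z)(1-h_z)].$$
Integrate this over $[0,D_2)$ and over $[\zeta,D_2)$, where $0\le\zeta<D_2$. By Lemma 2,
$$S_2+\int_0^{D_2}J(z)\,dz\le1,\qquad S_2-\zeta R_2\le1-\mathbb Eh_\zeta.\tag{4}$$
In particular $S_2\le1$. By symmetry $S_1\le1$, so $\omega\le S_2$.

Next apply (1) to flow 1, with $A=A_1(z)\cup A_2(\zeta)$ and $I=\{2\}$. For $z<D_1$ we get $R_1\le\mathbb E[(\lambda_1(z)+\lambda_2(\zeta))h_\zeta]$. Integrating over $z$ gives $S_1\le\mathbb Eh_\zeta+D_1J(\zeta)$. Together with (4), this yields
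$$D_1J(\zeta)\ge\omega-\zeta R_2.$$
Integrate over $0\le\zeta<\omega/R_2$ and use the first part of (4) to obtain $\omega^2\le2R_2D_1(1-S_2)$. Symmetrically, $\omega^2\le2R_1D_2(1-S_1)$. Multiplying the two,
$$\omega^4\le4S_1S_2(1-S_1)(1-S_2)\le4\Big(\frac{1+\omega}2\Big)^2\Big(\frac{1-\omega}2\Big)^2.$$
Hence $3\omega^2\le1$. ∎

### C. Many Repeaters and Many Destinations

*Proposition 3:* There is an absolute constant $C$ such that, for all sufficiently large $K$,
$$G(K,\infty)\le\frac K{\ln K-6\ln\ln K-C}.$$

As in [3], [4], we order the destinations and give each one the observations and messages of its predecessors. The new difficulty is that one transmission may cross the cuts of different destinations at different levels $z$, with a different coding type at each level. However, the type is monotone in $z$. For a random order, the extra benefit is therefore bounded by the deviation of an empirical distribution function from its mean. Appendix B gives the proof.

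## IV. Coding Gain Inner Bounds

### A. An Extremal Smart Repeater

*Proposition 4:* Let $y>0$ and $x=1/\sqrt{y(1+y)}$. There is a smart repeater network on which linear codes over any finite field achieve
$$R_1D_1+R_2D_2=1+\frac1{1+x+y}.$$
Consequently $G(2,1)=1+1/(1+\kappa)$.

*Proof:* Put $e=xy$, so that $xe=1-e^2=1/(1+y)$. Take $\epsilon>0$ small enough for the following channels to exist.

- A source packet reaches only $d_1$ with probability $\epsilon$, only $r$ with probability $\epsilon/y$, and otherwise nobody.
- A repeater packet reaches only $d_1$ with probability $\epsilon$, only $d_2$ with probability $\epsilon/e$, and otherwise nobody.

Every transmission reaches $d_1$ with probability $\epsilon$, and every route to $d_2$ passes through $r$. So $D_1=1/\epsilon$ and $D_2=(y+e)/\epsilon$.

Count packets in units of $N$ and slots in units of $N/\epsilon$. We deliver $1+y$ units of flow-1 packets, denoted $X$, and $1/y$ units of flow-2 packets, denoted $Y$. Routing needs time $2+x+y$ for this load. All counts below hold up to $o(1)$ units with probability tending to one.

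*Phase 1, of duration $y$.* The source repeats each $X$ until it is heard. Destination $d_1$ gets $y$ units. The remaining unit reaches $r$, and we call these packets the *pool*.

*Phase 2, of duration $1/(1+y)$.* For each $Y$, the source repeats $[X+Y]$ until it is heard, where $X$ is the first packet of the pool. If $r$ hears it, then $r$ decodes $Y$ and $X$ stays in the pool. If $d_1$ hears it, then $X$ leaves the pool and we call $Y$ a *key*. Afterwards $r$ holds $x^2$ units of flow 2, there are $xe=1/(1+y)$ units of keys, and the pool has size $y/(1+y)$.

*Phase 3, of duration $y/(1+y)$.* For each key $Y$, the source sends $[X+Y]$ until $r$ hears it and decodes $Y$. Whenever $d_1$ hears such a packet, $X$ leaves the pool and is replaced by the next pool packet, or by $0$ if none remains. This phase exhausts the pool. Now $r$ knows all of flow 2, and $d_1$ needs only the keys to decode flow 1.

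*Phase 4, of duration $x^2e/(1+e)=x-xe$.* The repeater repeats each non-key $Y$ until a destination hears it. Of these packets, $x-xe$ units reach $d_1$ instead of $d_2$.

*Phase 5, of duration $xe$.* The repeater sends uniformly random linear combinations of the keys and of the packets that $d_1$ overheard in Phase 4. Destination $d_1$ receives $xe$ units of equations in its $xe$ units of unknowns. Destination $d_2$ receives $x$ units of equations in its $x$ units of unknowns.

Another $o(N)$ slots give both systems full rank with high probability and deliver any leftover pool packets. The total time is $1+x+y$, which proves the first claim. The second follows by minimizing $x+y$ and using Proposition 1. ∎

Phase 2 is a premixing operation of [1]. Phase 3 lets one key unlock several packets, so that $d_1$ keeps making progress while the key travels to the repeater.

### B. A Network of Many Repeaters

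*Proposition 5:* $G(2,\infty)\ge3/2$. Linear codes over any finite field suffice.

We use a grid in which each transmission advances both flows, with a code of the lattice kind developed in [8], [9]. With a single source, packets must first be carried to the sides of the grid. We arrange that the slots spent on this also deliver packets directly, at the full routing rate.

*Proof:* Take repeaters $(i,j)$ for $0\le i,j\le L$, and further repeaters $\alpha_j,\beta_j$ for $1\le j\le L$, called *feeders*. The channels are as follows.

- Every feeder hears the source.
- A packet from $\alpha_j$ reaches $(0,j)$ with probability $1/(j+1)$ and $d_1$ with probability $1/(L+1)$, but never both.
- A packet from $\beta_i$ reaches $(i,0)$ with probability $1/(i+1)$ and $d_2$ with probability $1/(L+1)$, but never both.
- Node $(i,j)$ is always heard by those of $(i+1,j)$, $(i,j+1)$, $(i+1,j+1)$ that exist. It is also heard by $d_1$ if $i=L$, and by $d_2$ if $j=L$.

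Give $(i,j)$ the label $i$, give $d_1$ the label $L+1$, and give all other nodes the label $0$. In one slot, the largest label among the holders of a packet increases by at most $1$ in expectation. Optional stopping gives $D_1\ge L+1$. Likewise $D_2\ge L+1$.

The code runs in rounds. In each round, every $\alpha_j$ transmits flow-1 packets until $(0,j)$ receives one, say $X_j$. The feeder moves to a new packet, supplied by the source, after each reception. This takes $j+1$ slots on average and delivers on average $(j+1)/(L+1)$ packets directly to $d_1$. In the same way, $\beta_i$ places a packet $Y_i$ at $(i,0)$.

Put $X_0=Y_0=0$. In order of increasing $i+j$, each node $(i,j)$ sends $C_{i,j}=X_j+Y_i$ once. For $i,j\ge1$ it can compute this packet from its receptions, since
$$C_{i,j}=C_{i-1,j}+C_{i,j-1}-C_{i-1,j-1}.$$
Then $d_1$ recovers $X_j=C_{L,j}-C_{L,0}$, and $d_2$ recovers $Y_i=C_{i,L}-C_{0,L}$.

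On average a round delivers at least $3L/2$ packets of each flow. It uses $L(L+3)$ feeder slots, $(L+1)^2$ grid slots and $O(L)$ source slots. By the law of large numbers, the gain is at least $3L(L+1)/(2L^2+O(L))$, which tends to $3/2$. ∎

### C. Networks Without Repeaters

For a symmetric $K$-receiver PEC with feedback and sufficiently large fields, [3, Propositions 1 and 4] shows that the capacity region is
$$\sum_{k=1}^K\frac{R_{\pi(k)}}{p_s(\{d_{\pi(1)},\dots,d_{\pi(k)}\})}\le1\quad\text{for all permutations }\pi.\tag{5}$$
Let each packet reach exactly one uniformly chosen destination. Then $D_k=K$, and (5) permits $R_k=1/(KH_K)$. Thus $G(K,0)\ge K/H_K$. With Proposition 3, this gives $G(K,M)=(1+o(1))K/\ln K$, uniformly in $M$.

For $K=2$, (5) is the capacity region of every PEC with feedback [2]. Put $a=p_1/(p_1+p_2)$ and $S_k=R_k/p_k$. Then (5) implies $S_1+(1-a)S_2\le1$ and $aS_1+S_2\le1$. Adding these with weights $1-a$ and $a$ gives $S_1+S_2\le1/(1-a+a^2)\le4/3$. Hence $G(2,0)=4/3$.

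## V. Numerical Evaluation

The minimum defining $\kappa$ occurs at $y\approx0.665$, and $\kappa\approx1.61535$. A nearly extremal example with rational parameters has $y=9/16$ and $\epsilon=9/25$. A source packet then reaches $d_1$ with probability $0.36$ and $r$ otherwise. A repeater packet reaches $d_1$ or $d_2$, exclusively, with probabilities $0.36$ and $0.60$. The five-phase code achieves
$$(R_1,R_2)=\Big(\frac{135}{631},\frac{768}{3155}\Big),\qquad\text{while}\quad(D_1,D_2)=\Big(\frac{25}9,\frac{155}{48}\Big).$$
Its gain is $871/631\approx1.3803$. The table compares the networks considered above.

| Destinations | Repeaters | Supremum of the coding gain |
|---|---|---|
| 2 | 0 | $4/3$, from [2] |
| 2 | 1 | $1.3823\ldots$ |
| 2 | any number | between $1.5$ and $1.5774$ |
| $K\to\infty$ | any number | $(1+o(1))K/\ln K$ |

## VI. Conclusion

We have determined the largest advantage that any code can have over routing on the smart repeater, and given a channel and a linear code that attain it. In the same time-shared feedback model, additional repeaters increase this advantage for two destinations, but do not change its leading term for many destinations. These results are extremal over channels and do not give the capacity region of each individual channel. Determining $G(2,\infty)$ remains open.

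## Appendix A: Proof of Proposition 1

### A-1. Normalization

Put $\theta_i=p_i/q_i$, $g_i=(1-\theta_i)/p_{ir}$ and $e_i=1/q_i$. The denominators are positive because $D_i$ is finite. We have
$$D_i\le\bar D_i\triangleq g_i+e_i.$$
Indeed, if $q_i=p_i$ the source can send the packet directly. Otherwise it can send until $d_i$ or $r$ hears the packet, and then let $r$ finish.

Let $T=t_s+t_r$. We bound $(R_1\bar D_1+R_2\bar D_2)/T$, which we may assume exceeds $1$. Relabel the flows so that $\theta_1\ge\theta_2$.

The ratio and conditions (2)–(3) are unchanged when all channel parameters and rates are multiplied by one constant. They are also unchanged when the rates and the variables $t,f,a,b$ are multiplied by another. So we may assume
$$\bar D_1=1,\qquad R_1+R_2\bar D_2=T+1.$$
Define $x=T-R_1$ and $y=T-R_2\bar D_2$. Then
$$T=1+x+y,\qquad R_1=1+y,\qquad R_2\bar D_2=1+x.$$
It suffices to prove that $x+y\ge\kappa$.

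Adding the two inequalities in (3) with weights $g_i$ and $e_i$ gives
$$x\ge(1-\theta_1)f_2+\theta_1a_2+b_2,\qquad y\ge(1-\theta_2)f_1+\theta_2a_1+b_1.\tag{6}$$
Thus $x,y\ge0$ and both rates are positive. By (2), $x\ge f_2>0$ and $y\ge f_1>0$.

### A-2. Eliminating the Channel Parameters of $d_1$

Write $g=g_2$, $e=e_2$ and $\theta=\theta_2$, and put
$$c=\frac1{1+p_{2r}},\qquad u=gR_2,\qquad m=p_2a_1+q_2b_1,\qquad F=(1-c)(1+y).$$
Note that $eR_2=1+x-u>0$ and $(1-\theta)c=g(1-c)$. We claim that
$$ex\ge1-cu,\tag{7}$$
$$c(1+y)\le y,\qquad y\ge(1-\theta)c(1+y)+em=gF+em,\tag{8}$$
$$m\ge1-u,\qquad m\ge p_2(1+y-m).\tag{9}$$

Let $p=p_1+p_2$, $Q=q_1+q_2$, $w=\min_i(p_{ir}-p_i)$ and $w'=w/q_1$. The equality $\bar D_1=1$ implies $q_1\ge1$ and
$$p_1=1-(p_{1r}-p_1)(1-1/q_1)\le1-w+w'.$$
The union bound therefore gives
$$P\le p+w\le1+p_2+w'\le1+p_{2r}.\tag{10}$$

*Proof of (7).* Since $p\le\theta_1Q$, (2) and (6) give $R_2\le pf_2+Q(x-f_2)$. Also $f_2\ge R_2/(p+w)$. Hence
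$$\frac x{R_2}\ge\frac{1+w/Q}{p+w}\ge\frac{1+w'/(1+q_2)}{1+p_2+w'}.$$
The last expression is non-increasing in $w'$, because $q_2\ge p_2$. Replacing $w'$ by its upper bound $p_{2r}-p_2$ gives
$$(1+q_2)x\ge R_2\big(1+(q_2-p_2)c\big).$$
Multiplying by $e$, we obtain $(e+1)x\ge(1+x-u)+(1-c)u$, which is (7).

*Proof of (8).* By (2) and (10), $f_1\ge c(1+y)$. Now use $y\ge f_1$ and (6), noting that $\theta a_1+b_1=em$.

*Proof of (9).* Let $\tau=a_1+b_1$. From (2) and $P\le p_{1r}+p_2$,
$$g_1R_1\le(1-\theta_1)a_1+g_1m,\qquad e_1R_1\le\theta_1a_1+b_1+e_1m.$$
Their sum is $1+y\le\tau+m$. The second inequality of (3) gives $eR_2\le T-\tau$, that is, $\tau\le y+u$. Hence $m\ge1-u$. Finally, $m\ge p_2\tau\ge p_2(1+y-m)$.

### A-3. Completing the Proof

Put $\sigma=x+y$ and $\rho=xy$, and suppose that $\sigma<\kappa$. Evaluating the function defining $\kappa$ at $2/3$ shows that $\kappa<1.62$. Therefore
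$$\sigma<1.62,\qquad\rho\le\sigma^2/4<0.66,\qquad x^2y(1+y)<1,\tag{11}$$
where the last inequality follows from the definition of $\kappa$.

By (8) and (11), $F\ge1$ and $c(1+x)\le(y+\rho)/(1+y)<1$. Let $\mu=\min\{m,1\}$. For $0\le t<1+x$ define
$$\Phi(t)=\Big(\frac{Ft}{1+x-t}+\mu\Big)(1-ct)=\mu+(F-\mu)ct+\frac{F\,(1-c(1+x))\,t}{1+x-t}.$$
The second form shows that $\Phi$ is non-decreasing. Since $g/e=u/(1+x-u)$, (7) and (8) give
$$\rho=(y/e)(ex)\ge\Phi(u).$$

If $u\ge1$, then $\rho\ge\Phi(1)\ge1/(x(1+y))$. If $m\ge1$, then $\rho\ge\Phi(0)=1$. Both contradict (11). So $u<1$, and (9) gives $0<m<1$ and $\rho\ge\Phi(1-m)$. The last inequality can be written as
$$xy(x+m)(1+y)\ge(\alpha+\delta)(\beta+\delta),\tag{12}$$
where
$$\alpha=1-m+m(x+m),\qquad\beta=1+my,\qquad\delta=(1-m)(F-1).$$

We next bound $\delta$ from below. From (7), (8) and $u<1$, we have $e\ge1/(x(1+y))$. Using (8), (9) and $\theta=ep_2$,
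$$F-1=y-c(1+y)\ge e(m-p_2y)\ge\frac{e\,m(1-m)}{1+y-m}\ge\frac{m(1-m)}{x(1+y)^2}.$$
By the AM–GM inequality, $x(1+y)^2\le\frac4{27}(2.62)^3<\frac83$. Thus $\delta\ge\frac38m(1-m)^2$. Also $\alpha+\beta\ge2-m+m^2\ge\frac74$. The right side of (12) is therefore at least
$$1-m+m\sigma+m^2+m^2y(x+m-1)+\tfrac{21}{32}m(1-m)^2.$$
The left side equals $(1-m)x^2y(1+y)+m\rho(1+\sigma+\rho)$. Using (11) and dividing by $m$, we get
$$\rho(1+\sigma+\rho)>\sigma+\Big[m+\tfrac{21}{32}(1-m)^2\Big]+my(x+m-1).$$

The bracket is at least $13/21$. The last term satisfies
$$my(x+m-1)\ge-\tfrac14y(1-x)^2=-\tfrac14(y-2\rho+\rho x)\ge-\tfrac14(\sigma-2\rho).$$
It follows that
$$\rho\big(\tfrac12+\sigma+\rho\big)-\tfrac34\sigma>\tfrac{13}{21}>0.619.$$
But (11) gives $\rho\le0.405\,\sigma$ and $\frac12+\sigma+\rho\le2.78$. So the left side is at most $(0.405\cdot2.78-0.75)\,\sigma<0.61$. This contradiction proves $x+y\ge\kappa$. ∎

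## Appendix B: Proof of Proposition 3

Take $(v,h)$ from Lemma 1 and an independent uniform permutation $\pi$ of the destinations. Put $S_k=R_kD_k$ and $S=\sum_kS_k$, and define
$$U_k(z)=\bigcup_{j\le k}A_{\pi(j)}(z),\qquad\eta_k(z)=h\big(U_k(z),\{\pi(1),\dots,\pi(k)\}\big),\qquad\bar\lambda_k=\frac1k\sum_{j\le k}\lambda_{\pi(j)}.$$
The function $\eta_k(z)\in[0,1]$ is non-increasing in $k$ and non-decreasing in $z$.

Apply (1) to flow $\pi(k)$, with $A=U_k(z)$ and $I=\{\pi(1),\dots,\pi(k-1)\}$. Here $h(A,I)\le\eta_{k-1}(z)$ and $p_v(A)\le k\bar\lambda_k(z)$. Integrate over $z<D_{\pi(k)}$. Since the integrand is non-negative for all $z$,
$$S_{\pi(k)}\le\mathbb E_{v,h}\int_0^\infty k\bar\lambda_k\,(\eta_{k-1}-\eta_k)\,dz.\tag{13}$$

### B-1. A Sampling Estimate

Let $B_k(\zeta)=\int_\zeta^\infty\bar\lambda_k\,dz$ and $\Delta_k=\sup_{\zeta\ge0}|B_k(\zeta)-B_K(\zeta)|$. A non-decreasing function $\eta$ with values in $[0,1]$ is an average of indicators of (possibly empty) half-lines. Hence
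$$\Big|\int_0^\infty(\bar\lambda_k-\bar\lambda_K)\,\eta\,dz\Big|\le\Delta_k.\tag{14}$$

We bound $\mathbb E\Delta_k$ by the standard Glivenko–Cantelli discretization. Fix $v$. By Lemma 2, $B_k(\zeta)$ is the mean of $k$ numbers sampled without replacement from a list of $K$ numbers in $[0,1]$. Its expectation is $B_K(\zeta)$ and its variance is at most $1/(4k)$.

Let $\ell=\lceil k^{1/3}\rceil$. Choose $0=\zeta_0\le\dots\le\zeta_\ell=\infty$ so that the continuous function $B_K$ drops by at most $1/\ell$ between consecutive points. By monotonicity,
$$\Delta_k\le\frac1\ell+\max_{l<\ell}|B_k(\zeta_l)-B_K(\zeta_l)|.$$
Bounding the maximum by the square root of the sum of squares gives
$$\mathbb E\Delta_k\le\frac1\ell+\sqrt{\frac\ell{4k}}\le2k^{-1/3}.\tag{15}$$

### B-2. Summation over Blocks

Let $k_i=i^6$, $i_0=\lceil\ln K\rceil$ and $i_1=\lfloor K^{1/6}\rfloor$. For large $K$ we have $i_0<i_1$. Fix $i$ with $i_0<i\le i_1$. If $k_{i-1}<k\le k_i$, then $k\bar\lambda_k\le k_i\bar\lambda_{k_i}$. Sum (13) over these $k$, and apply (14) twice:
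$$\frac1{k_i}\sum_{k_{i-1}<k\le k_i}S_{\pi(k)}\le\mathbb E_{v,h}\Big[\int_0^\infty\bar\lambda_K\,(\eta_{k_{i-1}}-\eta_{k_i})\,dz+2\Delta_{k_i}\Big].$$

Now sum over $i$. The integrals telescope to at most $\int_0^\infty\bar\lambda_K\,dz\le1$. Averaging over $\pi$ and using (15), we obtain
$$\frac SK\sum_{i_0<i\le i_1}\Big(1-\Big(1-\frac1i\Big)^6\Big)\le1+\sum_{i>i_0}\frac4{i^2}\le1+\frac4{i_0}.$$
Each summand on the left is at least $6/i-15/i^2$. Their sum is therefore at least $\ln K-6\ln(i_0+1)-15/i_0$. Since $i_0=\lceil\ln K\rceil$, we conclude that
$$S\le\frac K{\ln K-6\ln\ln K-C}$$
for an absolute constant $C$ and all sufficiently large $K$. ∎
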